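\documentclass[10pt,aps,prx,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Magic per time step determines the memory of noisy quantum reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A noisy quantum reservoir needs non-Clifford dynamics to remember its past for long, but how much memory a given amount of magic can support has been unknown. We determine this for $N$-qubit reservoirs under local depolarizing noise of strength $p$, allowing arbitrary Clifford gates and unlimited resets to arbitrary states at no cost. Suppose that each time step contains at most $g$ Pauli rotations of total angle at most $\mu$, and let $G=\min\{g,N\}$. For fixed $p$, and $\mu$ between a constant and $G$, we prove that the longest achievable memory time satisfies $\ln\tau=\Theta(\mu\ln(2G/\mu)+\ln\ln N)$. Thus $T$ gates give a lifetime exponential in their number per step, whereas the same total angle, divided among many weak rotations, gives $N^{\Theta(\mu)}$. Dividing the angle does not lift the bound on capacity: after a logarithmic washout, at most $8\mu/p+1$ nats of information survive, whatever the size of the reservoir. We also show that Pauli readouts can be estimated classically, at any depth and for worst-case gates and inputs, in time exponential only in $\min\{g,\mu\sqrt{\log N}\}/p$. Conversely, at small constant noise, a nearly linear number of $T$ gates per step sustains universal computation on $n$ logical qubits. The upper bounds cover both qubit resetting and Hamiltonian encoding, and also apply to measurement-free error correction.
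\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

\subsection{Memory and Magic in Quantum Reservoir Computing}

Quantum reservoir computing (QRC) feeds a time series into a fixed quantum system and trains only a readout of measured observables. The input may be written into qubits that are reset at each step~\cite{FN}, or it may modulate a Hamiltonian~\cite{Sannia}. In both cases the system must forget its initial condition, which is the echo state property (ESP)~\cite{Jaeger}. It must also keep its inputs long enough to process them. On noisy hardware forgetting is automatic, and the question is what it costs to delay it.

Xia, Cao, Qiu, and Li~\cite{Xia} proposed that the relevant resource is the magic generated by the dynamics. They found that a reservoir built from a random Clifford unitary retains only $O(1)$ nonzero Pauli components, and argued that magic in the input states cannot repair this. In their simulations, memory benchmarks improve when rotations of a tunable angle are added. Their work raises a quantitative question. Given a supply of magic per step, how long can the best reservoir remember, how much can it remember, and how hard is it to simulate?

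\subsection{The Theoretical Gap: From Necessity to a Resource Law}

Three limits on memory under depolarizing noise are closest to this question. The memory time of a noisy circuit is at most exponential in its width; see Fawzi, M\"uller-Hermes, and Shayeghi~\cite{FMS} for a version that covers general noise and quantum information. Baumann, Stein, and Linnhoff-Popien~\cite{Baumann} showed that, after a washout, the optimal memory time is exponential in the number of fresh qubits per step. Neither bound distinguishes Clifford from non-Clifford gates. Nelson, Rajakumar, and Gullans~\cite{NRG} proved that Clifford circuits with arbitrary resets forget their input after $O(p^{-1}\log^2N)$ steps. Their argument uses the fact that each Pauli string evolves into at most one Pauli string, which already fails with one $T$ gate per step. We know of no earlier bound that depends on a nonzero amount of magic.

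There is a similar gap for classical simulation. Stabilizer methods have a cost exponential in the \emph{total} magic~\cite{AG,BG}, which grows without bound as a reservoir runs. Noise removes this growth for random circuits or random inputs~\cite{Mele,Schuster}, and when each non-Clifford gate is itself very noisy~\cite{Buhrman,Rall}. It also does so for lattice circuits without resets whose $T$ gates are sparse in every large connected region~\cite{GCT}. These results do not cover worst-case reservoirs that use fresh qubits to correct errors.

\subsection{Summary of Main Results}

We allow any Clifford gates and any resets, and charge only for Pauli rotations. Each step may contain $g$ rotations of total angle $\mu$. Our results are as follows.

\textit{1. The optimal memory time.---}
For fixed noise we determine the logarithm of the longest memory time up to a constant factor, jointly in $N$, $g$, and $\mu$ (Theorem~\ref{thm:law}). At a fixed total angle, many weak rotations are worth more than a few strong ones, by a factor $\ln(g/\mu)$ in the exponent. When only gates are counted, we also find the dependence on the noise: the exponent is $\Theta(g/p)$ (Theorem~\ref{thm:count}). At $g=0$ we improve the bound of Ref.~\cite{NRG} from $\log^2N$ to the optimal $\log N$.

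\textit{2. A capacity bound independent of size.---}
The information that survives the washout is at most $8\mu/p+1$ nats (Theorem~\ref{thm:capacity}). This holds however the angle is divided, and however much magic the reset states carry.

\textit{3. The magic rate needed for a computational advantage.---}
Pauli readouts can be estimated in polynomial time at any depth if $g/p=O(\log N)$ or $\mu/p=O(\sqrt{\log N})$ (Theorem~\ref{thm:sim}). With $g=N^{\delta}$, for any fixed $\delta>0$, the same problem is $\mathsf{BQP}$-hard at small constant noise (Theorem~\ref{thm:univ}).

Several tools come from earlier work. Treating depolarization as random erasure in the adjoint circuit follows Ref.~\cite{NRG}. Tracking a small non-Clifford subsystem is familiar from near-Clifford simulation and monitored circuits~\cite{Bejan,Clifft}. We sample weak rotations by probabilistic angle interpolation~\cite{PAI,TEPAI}. The three-circles argument is modeled on one from population recovery~\cite{MS}. The constructions use majority voting~\cite{vN}, rotations controlled by a Hamming weight~\cite{HS}, and concatenated codes~\cite{KL}. The main new step is Lemma~\ref{lem:compress}, which shows that noise prevents magic from accumulating, even when it is spread over arbitrarily many gates.

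\section{Noisy Reservoirs with a Magic Budget}
\label{sec:model}

\subsection{The Architecture}

Fix $0<p<1$ and put $q=1-p$. The depolarizing channel is $\mathcal D(\rho)=q\rho+p\Tr(\rho)I/2$. Equivalently, a qubit is \emph{erased}, that is, replaced by $I/2$, with probability $p$.

\begin{definition}[Magic Budget]
\label{def:budget}
A step on $N$ qubits has budget $(g,\mu)$ if it is a channel $\Phi=\Psi\circ\mathcal D^{\otimes N}$, where $\Psi$ is a finite composition, in any order, of
\begin{enumerate}
\item[(i)] arbitrary Clifford unitaries;
\item[(ii)] resets $\rho\mapsto\sigma_A\otimes\Tr_A\rho$, for arbitrary sets of qubits $A$ and arbitrary states $\sigma_A$;
\item[(iii)] at most $g$ rotations $e^{-i\theta P/2}$ about signed Pauli strings $P$, with $0\le\theta\le\pi/4$ and $\sum\theta\le\mu$.
\end{enumerate}
A reservoir with this budget evolves as $\rho_k=\Phi_k(\rho_{k-1})$, where the step $\Phi_k$ may depend in any way on $k$ and on the input $u_k$.
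\end{definition}

Clifford gates bring any angle into the stated range, and a $T$ gate has $\theta=\pi/4$. We allow $g=\infty$, meaning that the number of rotations is unrestricted. As in Refs.~\cite{NRG,Baumann}, there is no noiseless classical memory, so feedback must be built from the listed operations.

A \emph{qubit-resetting reservoir} is the special case in which $\Psi$ resets a fixed set of qubits to a state $\sigma(u_k)$ and then applies a fixed unitary. All our constructions with $g>0$ or $g=0$ have this form. Hamiltonian encoding is covered by the upper bounds. If $H(u)=\sum_vh_v(u)P_v$ with $\sum_v|h_v(u)|\le J$, then $e^{-i\Delta tH(u)}$ is a limit of products of rotations with $\mu=2J\Delta t$.

\begin{definition}[Memory Time]
Let $\eta_k$ be the supremum of
\begin{equation}
\tfrac12\norm{\Phi_k\circ\cdots\circ\Phi_1(\rho-\sigma)}_1
\end{equation}
over all states $\rho,\sigma$, all inputs, and all windows of $k$ consecutive steps. The memory time $\tau$ is the least $k$ with $\eta_k\le1/e$. We write $\tau_*(N,g,\mu)$ for its supremum over all reservoirs with budget $(g,\mu)$.
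\end{definition}

Since $\eta_{k+l}\le\eta_k\eta_l$, a finite $\tau$ gives the ESP uniformly over all inputs. It also bounds the effect of inputs older than $k$ steps on any measurement by $e^{-\lfloor k/\tau\rfloor}$. Throughout, we use the washout time
\begin{equation}
k_0=1+\lceil p^{-1}\ln(4N)\rceil,
\end{equation}
which satisfies $Nq^{k_0-1}\le1/4$.

\subsection{Operator-Space Formalism}

Label the Hermitian Pauli strings $P_v$ by vectors $v\in V=\mathbb F_2^{2N}$, so that $P_vP_w\propto P_{v+w}$. An operator is \emph{supported on} a subspace $W\subseteq V$ if it is a linear combination of the $P_v$ with $v\in W$.

In the Heisenberg picture, Clifford gates and resets do not increase the dimension of the support, and a rotation increases it by at most one. Erasing a set $E$ of qubits replaces $W$ by
\begin{equation}
W[E]=\{v\in W: v\text{ vanishes on }E\}.
\end{equation}
No choice of encoding protects a subspace from this operation.

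\begin{lemma}[Thinning]
\label{lem:thin}
For every subspace $W$ there are integers $d_1,\dots,d_N\in\{0,1,2\}$ with sum $\dim W$ such that $\dim W[E]\le\sum_{i\notin E}d_i$ for every set $E$.
\end{lemma}

\textit{Proof.} Let $W_i=W[\{1,\dots,i\}]$ and $d_i=\dim W_{i-1}-\dim W_i$. Then $d_i$ is the dimension of the restriction of $W_{i-1}$ to qubit $i$. The corresponding numbers for the subspace $W[E]\subseteq W$ are at most $d_i$, and they vanish for $i\in E$. \done

The dimension therefore behaves like a population with at most $g$ arrivals per step and survival probability at most $q$. Its mean settles below $g/p$. This says nothing when $g$ is huge and the angles are tiny. The next lemma replaces the number of gates by their total angle.

\begin{lemma}[Compression]
\label{lem:compress}
Consider $k$ steps with budget $(\infty,\mu)$, and let $\Theta=\Phi_k\circ\cdots\circ\Phi_2\circ\Psi_1$. There are a number $\Gamma\ge1$, random signs $s_\omega$, random channels $\Theta_\omega$, and random subspaces $W_\omega$ such that every operator in the range of $\Theta_\omega^\dagger$ is supported on $W_\omega$, and
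\begin{gather}
\Theta=\Gamma\,\E[s_\omega\Theta_\omega],\qquad
\Gamma\,\E\,2^{\dim W_\omega}\le e^{\Lambda_k},\label{eq:compress}\\
\Lambda_k:=8\mu/p+3Nq^{k-1}.
\end{gather}
The variable $\omega$ includes the erasure pattern of steps $2,\dots,k$, and the first identity also holds conditionally on this pattern.
\end{lemma}

\textit{Proof.} In step $j$, each weak rotation is replaced by a signed mixture of Clifford gates and a rare rotation of angle $\Delta_j$. The signs cost a factor $e^{\mu\Delta_j}$. About $\mu/\Delta_j$ rotations remain, and their contribution to the support is thinned by $j-1$ noise layers. The choice $\Delta_j=q^{(j-1)/2}$ makes both costs summable in $j$. Details are in Appendix~\ref{app:compress}. \done

\section{The Optimal Memory Time}
\label{sec:time}

\subsection{Counting Non-Clifford Gates}

If the support shrinks to $\{0\}$, every observable becomes a multiple of the identity and the past is lost. Estimating the probability of this event gives the first bound.

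\begin{theorem}[Memory per Gate]
\label{thm:count}
Every reservoir with at most $g$ rotations per step satisfies
\begin{equation}
\eta_k\le1-(1-2Nq^k)\,e^{-\pi^2g/(6p)},
\label{eq:count}
\end{equation}
and hence $\tau\le3k_0\,e^{\pi^2g/(6p)}$. Conversely, there are absolute constants $c,C>0$ such that, for $p\le1/4$, $g\ge C/p$, and $N\ge g/p$, some qubit-resetting reservoir with at most $g$ $T$ gates per step has $\tau\ge e^{cg/p}$.
\end{theorem}

\textit{Proof.} The upper bound follows by iterating Lemma~\ref{lem:thin}. The construction takes a majority over the outputs of the last $\Theta(1/p)$ steps, so that a failure requires many bad steps. See Appendix~\ref{app:count}. \done

For Clifford reservoirs, Eq.~\eqref{eq:count} reads $\eta_k\le2Nq^k$. For a measurement-free error-correcting memory, it shows that keeping even one classical bit for time $\tau$ takes at least $(6p/\pi^2)\ln(\tau/3k_0)$ non-Clifford gates per step. Fresh magic states do not reduce this number.

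\subsection{Weak Rotations and the General Law}

Theorem~\ref{thm:count} might suggest that the memory time is $e^{O(\mu/p)}$, up to the washout. This is false. A probe qubit that is rotated slightly by each of $n$ noisy copies of a bit responds to their average. It reads the bit with error $O(1/n)$ at a total angle independent of $n$. The following theorem shows that, up to a constant in the exponent, nothing does better than a majority of such probes.

\begin{theorem}[Magic--Memory Law]
\label{thm:law}
Let $G=\min\{g,N\}$ and $\mu>0$. Every reservoir with budget $(g,\mu)$ satisfies
\begin{equation}
\tau\le3k_0\left[11\left(2+\frac G\mu\right)\right]^{(8\mu+4p)/p^2}.
\label{eq:upper}
\end{equation}
Moreover, for every $p\in(0,1)$ there is a constant $C_p$ such that, whenever $C_p\le\mu\le G$,
\begin{equation}
\ln\tau_*(N,g,\mu)=\Theta\!\left(\mu\ln\frac{2G}{\mu}+\ln\ln N\right).
\label{eq:law}
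\end{equation}
The implied constants depend only on $p$. The lower bound is attained by qubit-resetting reservoirs.
\end{theorem}

\textit{Proof.} We regard the error probability of a test for the initial state as a polynomial in the strength of the first noise layer. At full depolarization the test fails. Lemma~\ref{lem:compress} bounds the polynomial on the unit disk by $e^{O(\mu/p+1)}$. If the error is tiny at the true noise strength, positivity makes the polynomial tiny on a small complex disk as well. The three-circles theorem limits how tiny it can be. Appendix~\ref{app:law} gives this argument and the constructions. \done

With the same total angle, $T$ gates give $\tau=e^{\Theta(\mu)}$, apart from the washout factor. Rotations of angle about $\mu/N$ give $\tau=N^{\Theta(\mu)}$ for $\mu\le\sqrt N$. In particular, if $J\Delta t$ is bounded, a Hamiltonian-encoded reservoir in our model cannot remember for a superpolynomial time, even with the help of arbitrary Clifford gates and resets.

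The magic of the stored state is not what matters here. In the optimal constructions, the memory register always holds a mixture of computational basis states. By contrast, a Clifford reservoir fed with magic states can have extensive state magic and still forgets in logarithmic time.

\section{Capacity and Classical Simulation}
\label{sec:capacity}

\subsection{How Much Can Be Remembered}

Weak rotations lengthen the life of a stored bit. They do not remove the limit on the number of stored bits.

\begin{theorem}[Capacity]
\label{thm:capacity}
For any $k$ steps with budget $(\infty,\mu)$ there is a state $\sigma$ with the following property. Let the reservoir $A$ be initially in any joint state with a reference system $R$. Then the final state obeys $\rho'_{RA}\le e^{\Lambda_k}\rho_R\otimes\sigma$. In particular, the mutual information in nats satisfies
\begin{equation}
I(R\!:\!A)\le\frac{8\mu}{p}+3Nq^{k-1}.
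\label{eq:capacity}
\end{equation}
\end{theorem}

\textit{Proof.} Each channel in Lemma~\ref{lem:compress} sees only $2^{\dim W_\omega}$ Pauli components of its input. See Appendix~\ref{app:capacity}. \done

This bounds the short-term memory benchmark. Let the inputs be independent uniform signs, and run the reservoir $S$ times on the same inputs. Let $C_j$ be the squared correlation between $u_{-j}$ and any estimate made from the $S$ final states at time $0$. Appendix~\ref{app:capacity} shows that
\begin{equation}
\sum_{j\ge k_0}C_j\le2S\left(\frac{8\mu}{p}+1\right).
\label{eq:stm}
\end{equation}
For fixed $p$, the linear dependence on $\mu$ in Eq.~\eqref{eq:capacity} is optimal up to a logarithm. Indeed, $n$ parallel copies of the reservoir in Appendix~\ref{app:probes} keep $n$ bits for $k$ steps with $\mu=O(n\log(nk))$.

The bound also passes to continuous time. Suppose that $H(u)$ has $\sum_v|h_v|\le J$ and that each qubit depolarizes at rate $\gamma$. Trotter steps of length $\delta t$ have $\mu=2J\delta t$ and $p=1-e^{-\gamma\delta t}$. Letting $\delta t\to0$ gives $I(R\!:\!A)\le16J/\gamma+3Ne^{-\gamma t}$ at time $t$.

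\subsection{The Cost of Classical Simulation}

We count arithmetic operations on real numbers. We assume that Pauli expectation values of the initial state and of the reset states can be computed in polynomial time, as they can for product states.

\begin{theorem}[Simulation at Any Depth]
\label{thm:sim}
Let $D$ steps with budget $(g,\mu)$ be given as gate lists of total length $s\ge D$, and let $Q$ be a Pauli string. A randomized classical algorithm estimates $\Tr(Q\rho_D)$ to additive error $\epsilon\le1$, with probability at least $2/3$, in time
\begin{equation}
\operatorname{poly}(N,s,1/\epsilon)\,
\exp O\!\left(\frac{\min\{g,\ \mu\sqrt{\ln(4N)}\}}{p}\right).
\end{equation}
\end{theorem}

\textit{Proof.} For the bound in $g$, we sample the erasures and propagate $Q$ exactly. For the bound in $\mu$, we sample rotations in blocks of $k_0$ steps and average after each block. Averaging restores the operator norm, so the cost of the signs does not multiply across blocks. See Appendix~\ref{app:sim}. \done

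The exponent contains neither the depth nor the total magic. Since $x\sqrt y\le x^2+y$, the cost is also at most $e^{O(\mu^2/p^2)}$ times a fixed polynomial. The dependence on $g$ is close to the best one can expect.

\begin{theorem}[Universality]
\label{thm:univ}
Fix $p<1/10$. For all $n$ and $D$ there is a qubit-resetting reservoir, with $n\operatorname{polylog}(nD)$ qubits and $T$ gates per step, that has the following property. For every circuit of $D$ gates from $\{H,T,\mathrm{CNOT}\}$ on a line of $n$ qubits, some input word of length $D+1$ makes a fixed Pauli readout equal to the circuit's output $\langle Z_1\rangle$ to within $1/100$, from any initial state.
\end{theorem}

\textit{Proof.} Each step decodes a concatenated code, applies the gate named by the input, and encodes again. See Appendix~\ref{app:univ}. \done

Adding idle qubits shows that estimation is $\mathsf{BQP}$-hard for $g=N^\delta$. Moreover, replacing $g$ by $g^{1-\delta}$ in Theorem~\ref{thm:sim} would simulate all polynomial-size $n$-qubit circuits in time $2^{o(n)}$. The hardness result of Ref.~\cite{Xia} uses dissipation-free dynamics. The reservoirs here are noisy and have the ESP by Theorem~\ref{thm:count}. They also show that qubit resetting does not preclude a computational advantage. The classical model proposed for this encoding in Ref.~\cite{Xia} has a number of features exponential in the memory window.

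\section{Discussion and Conclusion}
\label{sec:conclusion}

Under depolarizing noise, magic has to be supplied continually, and its rate acts as the effective size of the reservoir. Additional qubits, Clifford gates, and magic states can extend the washout, and they allow the angle to be divided more finely. They cannot raise the long-term capacity above $O(\mu/p+1)$. Together with Ref.~\cite{Baumann}, this identifies two separate requirements for a long memory: a supply of fresh qubits and a supply of non-Clifford gates.

The depolarizing component of the noise is essential. Suppose instead that each qubit undergoes only amplitude damping with probability $\gamma<1$, and that step $k$ applies an invertible linear map $x\mapsto A_kx$ made of CNOT gates. The string $0^N$ never changes. If the $A_k$ are uniformly random, a nonzero string is sent to a uniformly random nonzero string. The next damping layer turns it into $0^N$ with probability at most $[(1+\gamma)/2]^N$. Some fixed sequence of maps therefore keeps the initial states $0^N$ and $1^N$ at trace distance at least $1-k[(1+\gamma)/2]^N$. So the extension of their theorem to amplitude damping that was suggested in Ref.~\cite{NRG} fails when a layer may be an arbitrary Clifford unitary.

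Some questions remain open. Our constructions use the fact that operations within a step are ideal, and we have not determined the optimal memory time when noise follows every elementary gate. The upper bounds still apply there if each layer is counted as a step. The exponent in Eq.~\eqref{eq:upper} scales as $\mu/p^2$, and we have established the optimal dependence on $p$ only for the gate count. Finally, Theorem~\ref{thm:sim} concerns expectation values rather than sampling, and we do not know whether its factor $\sqrt{\log N}$ can be removed.

\appendix

\section{Proof of Lemma~\ref{lem:compress}: Compression}
\label{app:compress}

\subsection{Backward Propagation of the Support}

Let $O$ be supported on $W$. The adjoints of the elementary operations act as follows.
\begin{enumerate}
\item A Clifford unitary moves the support to the image of $W$ under an invertible linear map.
\item A reset of $A$ sends $P_A\otimes P'$ to $\Tr(\sigma_AP_A)\,I\otimes P'$. The new support is the image of $W$ under the linear map that sets the coordinates in $A$ to zero.
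\item A rotation about $\pm P_a$, by any angle, sends $P_v$ to a combination of $P_v$ and $P_{v+a}$. The new support is $W+\langle a\rangle$.
\item An erasure of $E$ fixes $P_v$ if $v$ vanishes on $E$ and annihilates it otherwise. The new support is $W[E]$.
\end{enumerate}
Applying these rules from the last operation to the first defines the \emph{backward support}. It depends on the starting subspace, the gates, and the erasures, but not on $O$.

Let $\dim W=r$, and let $E$ contain each qubit independently with probability $p$. Lemma~\ref{lem:thin} gives
\begin{align}
\E\dim W[E]&\le qr,\label{eq:mean}\\
\E\,\lambda^{\dim W[E]}&\ge(p+q\lambda)^r&&(0\le\lambda\le1),\label{eq:small}\\
\E\,y^{\dim W[E]/2}&\le(p+qy)^{r/2}&&(y\ge1),\label{eq:large}
\end{align}
where $0^0=1$. For the last two bounds, multiply over $i$ the inequalities $p+q\lambda^{d_i}\ge(p+q\lambda)^{d_i}$ and $p+qy^{d_i/2}\le(p+qy)^{d_i/2}$. These hold for $d_i\in\{0,1,2\}$ by Jensen's inequality.

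\subsection{Moments of the Dimension}

Suppose that step $j$ contains $n_j$ non-Clifford rotations, where $n_j$ is a sum of independent Bernoulli variables and $\E n_j\le\nu_j$. Deterministic gates are a special case. Assume that the gates of different steps, and all erasures, are independent.

Start after step $k$ with a subspace of dimension $r_k=r$. Let $r_j$ be the dimension of the backward support just after step $j$. At any point within $\Psi_j$ the dimension is at most $r_j+n_j$, and $n_j$ is independent of $r_j$. Iterating Eq.~\eqref{eq:mean} gives
\begin{equation}
\E(r_1+n_1)\le m,\quad m:=rq^{k-1}+\sum_{j=1}^k\nu_jq^{j-1}.
\label{eq:first}
\end{equation}
Next put $y_j=1+3q^{j-1}$, so that $y_1=4$ and $y_j=p+qy_{j-1}$. For $j\ge2$, Eq.~\eqref{eq:large} gives
\begin{equation}
\E\,y_{j-1}^{r_{j-1}/2}\le\E\,y_j^{r_j/2}\ \E\,y_j^{n_j/2}.
\end{equation}
We have $\sqrt{y_j}\le1+\frac32q^{j-1}$, and $\E(1+x)^{n_j}\le e^{x\nu_j}$ for $x\ge0$. Hence
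\begin{equation}
\E\,2^{r_1+n_1}\le y_k^{r/2}\prod_{j=1}^k\E\,y_j^{n_j/2}\le e^{3m/2}.
\label{eq:moment}
\end{equation}

\subsection{Sampling the Rotations}

Let $\mathcal R_\theta$ be conjugation by $e^{-i\theta P/2}$. This channel is an affine function of $(\cos\theta,\sin\theta)$. For $0\le\theta\le\Delta\le1$ it follows that~\cite{PAI,TEPAI}
\begin{equation}
\mathcal R_\theta=a_0\mathcal R_0+a_1\mathcal R_\Delta+a_2\mathcal R_\pi,
\end{equation}
where $a_0=1-a_1-a_2$ and
\begin{equation}
a_1=\frac{\sin\theta}{\sin\Delta},\quad
a_2=\frac{\sin\theta}{2}\left(\tan\frac\theta2-\tan\frac\Delta2\right).
\end{equation}
Here $a_0,a_1\ge0\ge a_2$, so
\begin{equation}
1\le\sum_i|a_i|=1+2|a_2|\le e^{\theta\Delta},\qquad a_1\le2\theta/\Delta.
\end{equation}
Choose term $i$ with probability proportional to $|a_i|$ and record the sign of $a_i$. If $\theta>\Delta$, keep the gate unchanged. The channels $\mathcal R_0$ and $\mathcal R_\pi$ are Clifford. In either case, therefore, a non-Clifford rotation remains with probability at most $2\theta/\Delta$.

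Do this independently for all rotations, using the angle $\Delta_j$ in step $j$, and sample the erasures. This writes $\Theta=\Gamma\,\E[s_\omega\Theta_\omega]$ with
\begin{equation}
\Gamma\le\exp\Big(\mu\sum_j\Delta_j\Big),\qquad\nu_j=2\mu/\Delta_j.
\label{eq:sampling}
\end{equation}
The identity holds for each fixed erasure pattern, with the same $\Gamma$.

Let $W_\omega$ be the backward support of $\Theta_\omega$ started from all of $V$, so that $r=2N$. Take $\Delta_j=q^{(j-1)/2}$. Equations~\eqref{eq:moment} and~\eqref{eq:sampling} give
\begin{equation}
\ln\big(\Gamma\,\E\,2^{\dim W_\omega}\big)\le3Nq^{k-1}+4\mu\sum_{j\ge1}q^{(j-1)/2}.
\end{equation}
Since $1-\sqrt q\ge p/2$, this is at most $\Lambda_k$. \done

\section{Proof of Theorem~\ref{thm:count}: Memory per Gate}
\label{app:count}

\subsection{Extinction of the Support}

Sample the erasures of $k$ steps, keep all rotations, and start from $V$. Let $r_0$ be the dimension of the backward support before step $1$. Put $\lambda_j=1-q^j$, so that $\lambda_0=0$ and $\lambda_j=p+q\lambda_{j-1}$. Equation~\eqref{eq:small} gives $\E\lambda_{j-1}^{r_{j-1}}\ge\lambda_j^g\,\E\lambda_j^{r_j}$. Therefore
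\begin{equation}
\Pr(r_0=0)\ge(1-q^k)^{2N}\prod_{j=1}^k(1-q^j)^g.
\end{equation}
Using $q^{-l}-1\ge lp$, we have
\begin{equation}
-\sum_{j\ge1}\ln(1-q^j)=\sum_{l\ge1}\frac1{l(q^{-l}-1)}\le\frac{\pi^2}{6p}.
\end{equation}
When $r_0=0$, the sampled channel has the same output on all states. Convexity of the trace distance now gives Eq.~\eqref{eq:count}.

In general, if $\eta_{k_0}\le1-\frac12e^{-x}$ with $x\ge0$, then submultiplicativity gives
\begin{equation}
\tau\le k_0\lceil2e^x\rceil\le3k_0e^x.
\label{eq:iterate}
\end{equation}
Taking $x=\pi^2g/(6p)$ completes the upper bound.

\subsection{Voting over Many Steps}

A Toffoli gate uses seven $T$ gates. The majority of $m$ bits can be computed by a tree of binary adders, with $O(m)$ Toffoli gates and $O(m)$ fresh ancillas. Copying a bit into fresh qubits and swapping registers are Clifford operations. In this construction and in Appendix~\ref{app:probes}, two reset qubits carry a write flag and a data bit. One more Toffoli gate replaces the majority by the data bit when the flag is set. The stored bit can thus be written by the inputs and read by a single $Z$ measurement. We analyze the steps in which the flag is off.

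Let $K=\lfloor1/(4p)\rfloor\ge1/(8p)$. Each step produces one output bit and makes $Km$ fresh copies of it. Shift registers deliver $m$ copies to each of the next $K$ steps. Each step outputs the majority of the $Km$ copies that it receives, and these copies are then discarded. For an absolute constant $a$, this uses at most $aKm$ $T$ gates and $aK^2m$ qubits.

Start with all stored copies equal to $b$. A copy is flipped in transit with probability at most $Kp/2\le1/8$, independently of all other copies. Call a step \emph{faulty} if at least $Km/4$ of its copies were flipped in transit. These events are independent. By Hoeffding's inequality, each has probability at most $e^{-Km/32}$.

Suppose that every window of $K$ consecutive steps contains at most $K/4$ faulty steps. By induction, every step that is not faulty outputs $b$. Indeed, it receives at most $Km/4$ copies from faulty steps and fewer than $Km/4$ flipped copies. If $Km\ge256$, a given window violates the assumption with probability at most
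\begin{equation}
2^Ke^{-K^2m/128}\le e^{-K^2m/256}.
\end{equation}
The output of step $k$ is therefore wrong with probability at most $e^{-8}+ke^{-K^2m/256}$. Comparing the two values of $b$ gives $\tau\ge\frac14e^{K^2m/256}$.

Choose $m=\lfloor g/(aK)\rfloor$. For $g\ge C/p$ with $C$ large, we have $Km\ge256$ and $K^2m\ge g/(16ap)$. At most $Kg\le g/p$ qubits are used. This proves the lower bound. \done

\section{Proof of Theorem~\ref{thm:law}: Magic--Memory Law}
\label{app:law}

\subsection{Conditioning on the Later Erasures}

Take $k=k_0$. Fix the steps, two states $\rho,\sigma$, and a test $0\le M\le I$. We seek a lower bound on
\begin{equation}
\delta=1-\Tr\big[M\,\Phi_k\circ\cdots\circ\Phi_1(\rho-\sigma)\big].
\end{equation}
Let $\xi$ be the erasure pattern of steps $2,\dots,k$. Let $\Theta_\xi$ be the channel $\Theta$ with this pattern fixed and all rotations unchanged. Put $O_\xi=\Theta_\xi^\dagger(M)$, so that $0\le O_\xi\le I$. Then $\delta=\E\delta_\xi$, where
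\begin{equation}
\delta_\xi=1-\Tr\big[O_\xi\,\mathcal D^{\otimes N}(\rho-\sigma)\big]\ge0.
\end{equation}

The operator $O_\xi$ has two properties. First, it is supported on the backward support $W_\xi$ of $\Theta_\xi$, and Eq.~\eqref{eq:first} gives $\E\dim W_\xi\le g/p+1/2$. Second, its Pauli coefficients have a small absolute sum. Write $\norm O_P=\sum_v|O_v|$ for $O=\sum_vO_vP_v$. Each coefficient of $\Theta_\omega^\dagger(M)$ has modulus at most one. The conditional form of Lemma~\ref{lem:compress} therefore gives $\E\norm{O_\xi}_P\le e^{8\mu/p+1}$.

By Markov's inequality, with probability at least $1/2$ both of the following hold:
\begin{equation}
\dim W_\xi\le4g/p+2,\qquad\norm{O_\xi}_P\le4e^{8\mu/p+1}.
\label{eq:good}
\end{equation}
The first condition is void if $g=\infty$. Fix such a $\xi$ and write $O=O_\xi$.

\subsection{Analytic Continuation in the Noise}

Apply Lemma~\ref{lem:thin} to $W_\xi$, and let $\mathcal I=\{i:d_i>0\}$. Then $W_\xi[\mathcal I]=\{0\}$ and
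\begin{equation}
n:=|\mathcal I|\le\min\{N,\,4g/p+2\}.
\end{equation}
For $E\subseteq\mathcal I$, let $\mathcal N_E$ be the channel that erases $E$, leaves $\mathcal I\setminus E$ alone, and applies $\mathcal D$ to each qubit outside $\mathcal I$. Define
\begin{align}
F_E&=1-\Tr[O\,\mathcal N_E(\rho-\sigma)]\ge0,\\
F(z)&=\sum_{E\subseteq\mathcal I}(1-z)^{|E|}z^{n-|E|}F_E.
\label{eq:bernstein}
\end{align}
Then $F(q)=\delta_\xi$. Also $F(0)=F_{\mathcal I}=1$, because $\mathcal N_{\mathcal I}^\dagger(O)$ is a multiple of the identity.

Let $w_v$ and $w'_v$ count the nonidentity factors of $P_v$ inside and outside $\mathcal I$. Expanding $O$ gives
\begin{equation}
F(z)=1-\sum_vO_v\,z^{w_v}q^{w'_v}\Tr[P_v(\rho-\sigma)].
\end{equation}
By Eq.~\eqref{eq:good},
\begin{equation}
|F(z)|\le B:=e^{8\mu/p+4}\qquad(|z|\le1).
\label{eq:bigdisk}
\end{equation}
Now let $0<\epsilon\le1$ and $|z-q|\le\epsilon pq$. Then $|z|\le(1+\epsilon)q$ and $|1-z|\le(1+\epsilon)p$. Since all $F_E$ are nonnegative, Eq.~\eqref{eq:bernstein} gives
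\begin{equation}
|F(z)|\le e^{\epsilon n}\delta_\xi\qquad(|z-q|\le\epsilon pq).
\label{eq:smalldisk}
\end{equation}

Put $z(w)=(q+w)/(1+qw)$ and $f(w)=F(z(w))$. The map $z(w)$ preserves the unit disk, and $f(-q)=1$. For $|w|\le\epsilon q/4$,
\begin{equation}
|z(w)-q|=\frac{|w|(1-q^2)}{|1+qw|}\le\epsilon pq.
\end{equation}
Hadamard's three-circles theorem states that $\ln\max_{|w|=r}|f(w)|$ is convex in $\ln r$. Apply it at the radii $\epsilon q/4<q<1$. Equations~\eqref{eq:bigdisk} and~\eqref{eq:smalldisk} give
\begin{equation}
0\le\ln(1/q)\,(\epsilon n+\ln\delta_\xi)+\ln(4/\epsilon)\ln B.
\end{equation}
Let $b=(\ln B)/p=(8\mu+4p)/p^2$, and choose $\epsilon=b/(b+n)$. Since $\ln(1/q)\ge p$,
\begin{equation}
\ln(1/\delta_\xi)\le\epsilon n+b\ln(4/\epsilon)\le b\ln\big[4e(1+n/b)\big].
\end{equation}
The bound on $n$ implies $n/b\le G/\mu+1/2$. Averaging over $\xi$ yields
\begin{equation}
\delta\ge\tfrac12\big[11(2+G/\mu)\big]^{-b}.
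\end{equation}
This is uniform in $M$, $\rho$, $\sigma$, and the steps. Equation~\eqref{eq:iterate} now gives Eq.~\eqref{eq:upper}. For fixed $p$ we have $\ln k_0=\ln\ln N+O(1)$ when $N\ge3$, so the upper bound in Eq.~\eqref{eq:law} follows.

\subsection{A Majority of Weakly Coupled Probes}
\label{app:probes}

Let $m$ be odd and $n\ge8/q^2$. The memory register has $m$ blocks of $n$ qubits. At the end of each step, all its qubits have the same $Z$ value $b\in\{\pm1\}$. All other qubits are reset at every step.

After the noise, the values $z_i$ in the register are independent, with mean $qb$ and variance at most one. For each block, prepare a probe in $\ket+$. For every qubit $i$ of that block, apply
\begin{equation}
\exp\big(i\theta\,Y_{\rm probe}Z_i/2\big),\qquad\theta=\frac{\pi}{2qn}\le\frac\pi4.
\end{equation}
Given the $z_i$, the probe has $\langle Z\rangle=\sin\varphi$, where $\varphi=\theta\sum_iz_i$ has mean $b\pi/2$. Its $Z$ value differs from $b$ with probability
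\begin{equation}
\E\sin^2\frac{\varphi-b\pi/2}{2}\le\frac{\operatorname{Var}\varphi}{4}\le\frac1{q^2n}.
\end{equation}
The errors of different probes are independent. Compute the majority of the probes reversibly, without overwriting them. Copy it into a fresh register of $mn$ qubits, and swap that register with the memory. The stored bit changes with probability at most
\begin{equation}
\beta=2^m(q^2n)^{-m/2}=\big(q^2n/4\big)^{-m/2}.
\end{equation}
Hence $\eta_k\ge1-2k\beta$ and $\tau\ge1/(4\beta)$.

For an absolute constant $a\ge1$, a step uses at most $3amn$ rotations and qubits, and total angle at most $am/q$. Given $C_p\le\mu\le G$, let $m$ be the largest odd integer not exceeding $q^2\mu/(48a)$, and let $n=\lfloor G/(3am)\rfloor$. The budget is then respected, and
\begin{equation}
\frac{q^2n}{4}\ge\frac{q^2G}{24am}\ge\frac{2G}{\mu}\ge2.
\end{equation}
For large enough $C_p$, this gives
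\begin{equation}
\ln\tau\ge\frac m2\ln\frac{2G}\mu-\ln4=\Omega\Big(\mu\ln\frac{2G}\mu\Big).
\label{eq:lowerA}
\end{equation}

\subsection{The Washout Term}

Below capacity, linear codes on a binary symmetric channel have exponentially small block error~\cite{Gallager}. Thus, for flip probability $p/2$, there are an integer $A\ge2$ and a constant $c>0$ such that every large $n$ has an injective linear encoding $\mathbb F_2^n\to\mathbb F_2^{An}$ with decoding error at most $e^{-cn}$.

Take registers of sizes $n_j=A^j\lceil\sqrt N\rceil$ for $0\le j\le l$. Give each a companion register of the same size that is reset at every step. We can fit $l=\Omega(\ln N)$ such pairs into $N$ qubits. In each step, CNOT gates encode register $j$ into the companion of register $j+1$, for all $j<l$. The registers are then swapped with their companions.

Start register $0$ in the all-zero or the all-one string. After $l$ steps, read register $l$ and decode repeatedly. Except with probability at most $le^{-c\sqrt N}$, this recovers register $0$ as it was after one layer of noise. Its majority identifies the initial string with probability tending to one. So this Clifford reservoir has $\tau>l=\Omega(\ln N)$ for large $N$.

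The larger of this bound on $\ln\tau_*$ and Eq.~\eqref{eq:lowerA} is at least their average. For bounded $N$, the term $\ln\ln N$ is absorbed by Eq.~\eqref{eq:lowerA}. This proves Eq.~\eqref{eq:law}. \done

\section{Proof of Theorem~\ref{thm:capacity}: Capacity}
\label{app:capacity}

Let $\rho_{RA}$ be the state after the first noise layer, which does not change $\rho_R$. Use the decomposition of Lemma~\ref{lem:compress}. Let $\Pi_\omega$ be the Hilbert--Schmidt projection onto the operators supported on $W_\omega$. Then $\Theta_\omega=\Theta_\omega\circ\Pi_\omega$, and
\begin{equation}
(\mathrm{id}\otimes\Pi_\omega)\rho_{RA}=2^{-N}\sum_{v\in W_\omega}X_v\otimes P_v,
\end{equation}
where $X_v=\Tr_A[(I\otimes P_v)\rho_{RA}]$. Since $-\rho_R\le X_v\le\rho_R$, we have $X_v\otimes P_v\le\rho_R\otimes I$. Complete positivity gives
\begin{equation}
0\le(\mathrm{id}\otimes\Theta_\omega)\rho_{RA}\le2^{\dim W_\omega}\rho_R\otimes\Theta_\omega(I/2^N).
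\end{equation}
Multiply by $\Gamma s_\omega$, bound $s_\omega$ by one, and average. We obtain
\begin{equation}
\rho'_{RA}\le\rho_R\otimes\Gamma\,\E\big[2^{\dim W_\omega}\Theta_\omega(I/2^N)\big].
\end{equation}
The second factor is positive and has trace at most $e^{\Lambda_k}$. Normalizing it defines $\sigma$. The mutual information is at most the relative entropy of $\rho'_{RA}$ with respect to $\rho_R\otimes\sigma$, and hence at most $\Lambda_k$. \done

To prove Eq.~\eqref{eq:stm}, condition on the last $k_0$ inputs. For every earlier history, the $S$ final states are jointly bounded by $e^{S\Lambda_{k_0}}\sigma^{\otimes S}$. Let $Y$ consist of the measurement outcome and the last $k_0$ inputs. Since the inputs are independent,
\begin{equation}
\sum_{j\ge k_0}I(u_{-j}\!:\!Y)\le I\big((u_{-j})_{j\ge k_0}\!:\!Y\big)\le S\Lambda_{k_0}.
\end{equation}
Put $m_j=\E[u_{-j}\mid Y]$. Cauchy--Schwarz gives $C_j\le\E m_j^2$, and Pinsker's inequality gives $\E m_j^2\le2I(u_{-j}\!:\!Y)$. Summing over $j$ proves the claim.

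\section{Proof of Theorem~\ref{thm:sim}: Simulation at Any Depth}
\label{app:sim}

\subsection{The Bound in the Gate Count}

Sample all erasures and propagate $Q$ backward exactly, storing its nonzero Pauli coefficients. At any point there are at most $2^d$ of them, where $d$ is the dimension of the backward support. By Eq.~\eqref{eq:moment} with $r\le1$ and $\nu_j=g$, the expected number is at most $e^{3(1+g/p)/2}$ at every point.

Evaluating the final operator on the initial state gives an unbiased estimate in $[-1,1]$. The mean of $O(\epsilon^{-2})$ such estimates is accurate with probability at least $5/6$. Aborting at six times the bound on the expected running time costs at most another $1/6$.

\subsection{The Bound in the Total Angle}

Split the steps into blocks of length $k_0$, counting from the last step. Only the earliest block may be shorter. Within each block, sample the erasures and the rotations as in Appendix~\ref{app:compress}, but with the constant angle $\Delta=(pk_0)^{-1/2}<1$. Put
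\begin{equation}
A=\frac\mu p\sqrt{pk_0}\le\frac\mu p\sqrt{3\ln(4N)}.
\end{equation}
The channel of a block is then $\Gamma\,\E[s_\omega\Phi_\omega]$, with $\Gamma\le e^A$ by Eq.~\eqref{eq:sampling}. Equation~\eqref{eq:moment} gives two further bounds.
\begin{enumerate}
\item[(a)] For a full block, the backward support started from all of $V$ has expected cardinality at most $e^{1+3A}$.
\item[(b)] The backward support started from one Pauli string has expected cardinality at most $e^{2+3A}$ at every point of the block.
\end{enumerate}

Set $\tilde O_0=Q$. For each block in turn, from the last to the first, draw $S$ independent samples and compute
\begin{equation}
\tilde O_{b+1}=\frac\Gamma S\sum_{i=1}^Ss_{\omega_i}\Phi_{\omega_i}^\dagger(\tilde O_b).
\end{equation}
Each Pauli term of $\tilde O_b$ is propagated separately and exactly, and equal strings are then merged. The algorithm outputs the expectation of the final operator in the initial state.

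\textit{Accuracy.} Given $\tilde O_b$, the mean of $\tilde O_{b+1}$ is the exact backward evolution of $\tilde O_b$ through the block. Each $\Phi_\omega^\dagger$ contracts the operator norm. Hence each centered sample has norm at most $2\Gamma\norm{\tilde O_b}$.

We use the matrix Hoeffding inequality~\cite{Tropp}. For $S$ independent centered Hermitian matrices of dimension $d$ and norm at most $L$, their average has norm exceeding $t$ with probability at most $2d\,e^{-St^2/(8L^2)}$. Take
\begin{equation}
\zeta=\frac{\epsilon}{2D},\qquad S=\Big\lceil32e^{2A}\zeta^{-2}\ln\big(12D\,2^N\big)\Big\rceil.
\end{equation}
With probability at least $5/6$, the sampling error in every block is at most $\zeta\norm{\tilde O_b}$.

Let $e_b$ be the operator-norm distance from $\tilde O_b$ to the exact evolution of $Q$. Then $\norm{\tilde O_b}\le1+e_b$ and $e_{b+1}\le e_b+\zeta(1+e_b)$. The final error is therefore at most $(1+\zeta)^D-1\le\epsilon$.

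\textit{Cost.} By (a), each operator $\tilde O_b$ that enters a block has at most $Se^{1+3A}$ terms in expectation, regardless of how many terms its predecessor had. The new samples are independent of $\tilde O_b$. By (b), the expected work for one block is at most $\operatorname{poly}(N,s)\,S^2e^{6A}$. The total is $\operatorname{poly}(N,s,1/\epsilon)\,e^{10A}$. Aborting at six times this bound completes the proof. \done

\section{Proof of Theorem~\ref{thm:univ}: Universality}
\label{app:univ}

Store each of the $n$ logical qubits in the five-qubit code, concatenated $\ell$ times~\cite{KL}. All other qubits are reset at every step. One code block is decoded by a Clifford circuit followed by a Pauli correction controlled on four syndrome qubits. This takes $O(1)$ Toffoli gates and ancillas. Decoding all levels of one logical qubit therefore takes $O(5^\ell)$ $T$ gates.

The noise applies independent Pauli errors, each with probability at most $p$. A block is decoded incorrectly only if at least two of its five inputs have errors. The error probabilities at successive levels thus obey $p_{j+1}\le10p_j^2$, so that $p_\ell\le(10p)^{2^\ell}$. We can choose $2^\ell=O(\log(2nD))$ so that $nDp_\ell\le1/200$. Then $5^\ell$ is polylogarithmic in $nD$.

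The input is a basis state of $O(n)$ reset qubits. One of them controls the swap of all decoded qubits with fresh qubits in $\ket0$. Each of the others controls one possible $H$, $T$, or nearest-neighbor CNOT gate on the decoded qubits. Each controlled one- or two-qubit gate has an exact Clifford+$T$ circuit of constant size with fresh ancillas. The fixed unitary of the reservoir decodes, applies all these controlled gates, and encodes again with Clifford gates and fresh qubits.

The first input symbol initializes the logical qubits, and the next $D$ symbols list the gates of the circuit. With probability at least $199/200$, no logical error occurs. The logical $Z$ operator of the first qubit is a Pauli string, and its final expectation value differs from the ideal one by at most $1/100$. \done

\begin{thebibliography}{99}

\bibitem{FN} K. Fujii and K. Nakajima, Harnessing disordered-ensemble quantum dynamics for machine learning, Phys. Rev. Appl. \textbf{8}, 024030 (2017).

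\bibitem{Sannia} A. Sannia, R. Mart\'inez-Pe\~na, M. C. Soriano, G. L. Giorgi, and R. Zambrini, Dissipation as a resource for quantum reservoir computing, Quantum \textbf{8}, 1291 (2024).

\bibitem{Jaeger} H. Jaeger, The ``echo state'' approach to analysing and training recurrent neural networks, GMD Report 148 (2001).

\bibitem{Xia} W. Xia, S. Cao, X. Qiu, and X. Li, Quantum magic and non-commutativity as computational resources in quantum reservoir computing, arXiv:2607.12035.

\bibitem{FMS} O. Fawzi, A. M\"uller-Hermes, and A. Shayeghi, A lower bound on the space overhead of fault-tolerant quantum computation, in \textit{ITCS 2022}, LIPIcs \textbf{215}, 68 (2022).

\bibitem{Baumann} M. Baumann, J. Stein, and C. Linnhoff-Popien, The fundamental memory ceiling of noisy quantum reservoirs, arXiv:2610.26228.

\bibitem{NRG} J. Nelson, J. Rajakumar, and M. J. Gullans, Non-Clifford gates are required for long-term memory, in \textit{CCC 2026}, LIPIcs \textbf{383}, 38 (2026); arXiv:2510.08451.

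\bibitem{AG} S. Aaronson and D. Gottesman, Improved simulation of stabilizer circuits, Phys. Rev. A \textbf{70}, 052328 (2004).

\bibitem{BG} S. Bravyi and D. Gosset, Improved classical simulation of quantum circuits dominated by Clifford gates, Phys. Rev. Lett. \textbf{116}, 250501 (2016).

\bibitem{Mele} A. A. Mele \textit{et al.}, Noise-induced shallow circuits and the absence of barren plateaus, Nat. Phys. \textbf{22}, 751 (2026).

\bibitem{Schuster} T. Schuster, C. Yin, X. Gao, and N. Y. Yao, A polynomial-time classical algorithm for noisy quantum circuits, arXiv:2407.12768.

\bibitem{Buhrman} H. Buhrman, R. Cleve, M. Laurent, N. Linden, A. Schrijver, and F. Unger, New limits on fault-tolerant quantum computation, arXiv:quant-ph/0604141.

\bibitem{Rall} P. Rall, D. Liang, J. Cook, and W. Kretschmer, Simulation of qubit quantum circuits via Pauli propagation, Phys. Rev. A \textbf{99}, 062337 (2019).

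\bibitem{GCT} G. Gonz\'alez-Garc\'ia, J. I. Cirac, and R. Trivedi, Pauli path simulations of noisy quantum circuits beyond average case, arXiv:2407.16068.

\bibitem{Bejan} M. Bejan, C. McLauchlan, and B. B\'eri, Dynamical magic transitions in monitored Clifford+$T$ circuits, PRX Quantum \textbf{5}, 030332 (2024).

\bibitem{Clifft} B. A. Chase and F. Labib, Clifft: Fast exact simulation of near-Clifford quantum circuits, arXiv:2604.27058.

\bibitem{PAI} B. Koczor, J. J. L. Morton, and S. C. Benjamin, Probabilistic interpolation of quantum rotation angles, Phys. Rev. Lett. \textbf{132}, 130602 (2024).

\bibitem{TEPAI} C. Kiumi and B. Koczor, TE-PAI: Exact time evolution by sampling random circuits, arXiv:2410.16850.

\bibitem{MS} A. Moitra and M. Saks, A polynomial time algorithm for lossy population recovery, in \textit{FOCS 2013}, p.~110.

\bibitem{vN} J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in \textit{Automata Studies} (Princeton University Press, 1956), p.~43.

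\bibitem{HS} P. H{\o}yer and R. \v{S}palek, Quantum fan-out is powerful, Theory Comput. \textbf{1}, 81 (2005).

\bibitem{KL} E. Knill and R. Laflamme, Concatenated quantum codes, arXiv:quant-ph/9608012.

\bibitem{Gallager} R. G. Gallager, \textit{Information Theory and Reliable Communication} (Wiley, 1968), Chap.~6.

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. \textbf{12}, 389 (2012), Theorem~1.3.

\end{thebibliography}

\end{document}
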